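\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\spp}{\mathsf{p}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\val}{\operatorname{val}}
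\newcommand{\wt}{\operatorname{wt}}
\newcommand{\mat}[1]{\langle #1\rangle}

\begin{document}

\title{Eliminating rational or algebraic numbers\\ from matrix interpretations is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix interpretations prove termination of rewrite systems by means of matrices of natural, rational or real numbers, which are compared entrywise. Lucas asked whether rational entries can be dispensed with, and proposed to trade them for bigger matrices of natural numbers. We prove that it is undecidable whether this trade is possible for a given system, and that the dimension it requires has no computable bound. Both results hold for string rewriting systems which come with a proof by one rational interpretation of dimension~$5$, and also with a dependency pair proof by linear polynomials over the rationals. They hold whether the proof over the naturals must consist of one interpretation, or may combine any number of them through rule removal, dependency pairs, dependency graphs and usable rules. The same is true for the passage from the reals to the rationals and, in general, from $K$ to $L$ for any integrally closed subrings $K,L$ of the reals such that $K$ contains an algebraic number outside $L$.
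\end{abstract}

\section{Introduction}

A termination tool which uses interpretations turns a rewrite system into a set of arithmetic constraints. Before solving them, it has to choose the numbers over which the unknown coefficients range. Natural numbers are convenient for the solver, but some systems call for fractions.

\begin{example}\label{ExMain}
Consider the following String Rewriting System (SRS), whose letters are read as unary function symbols:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\sff\scc\to\sff\sh & \sh\scc\to\scc\sh & \sh\to\sa\sbb\\
\sa\scc\to\scc\scc\sa & \sbb\scc\scc\to\scc\sbb & \sbb\sa\to\sa\sbb\\
\sa\se\to\se & \sbb\se\to\se & \scc\to\varepsilon
\end{array}
\]
In a proof with dependency pairs \cite{AG00}, the difficult pair is $\sff^\sharp\scc\to\sff^\sharp\sh$. The linear polynomials
\[
[\sa](x)=2x,\qquad [\sbb](x)=\tfrac12x,\qquad [\scc](x)=x+1,\qquad [\se](x)=0,
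\]
together with $[\sh](x)=[\sff](x)=[\sff^\sharp](x)=x$, orient this pair strictly and all rules weakly.
\end{example}

\emph{Matrix interpretations} \cite{HW06,EWZ08} replace the coefficients of linear polynomials by square matrices. They were introduced over the naturals and then extended to the rationals and reals \cite{ALN09,GW09}. For polynomials, the choice of numbers is known to affect what can be proved \cite{Luc06,FNO08,NM14}. Matrices offer a second resource, their dimension. Lucas \cite{Luc10} observed that a coefficient like $\frac12$ can sometimes be imitated by a nilpotent matrix of natural numbers. He asked whether rational numbers are needed at all once matrices are available, and suggested that big matrices over the naturals can stand in for linear polynomials over the rationals.

Two separation results are known. Gebhardt and Waldmann \cite{GW09} give a \emph{relative} termination problem on strings which is solved in two steps over the rationals, and in no number of steps over the naturals. Neurauter and Middeldorp \cite{NM12} show that, for proofs of termination of \emph{term} rewriting by one monotone matrix interpretation, the reals are stronger than the rationals and the rationals are stronger than the naturals. These results leave room for much of Lucas' proposal. It was made for dependency pairs, where interpretations need not be monotone and can be combined. And even if the translation sometimes fails, one would like to recognize the cases where it succeeds and to know how big the matrices have to be.

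So we ask: given a proof over the rationals, can we tell whether there is one over the naturals, and can we bound its dimension? We show that both answers are negative, already for ordinary termination of strings and also in the dependency pair framework. Mitterwallner, Middeldorp and Thiemann \cite{MMT24} used Hilbert's tenth problem to prove that the existence of a linear polynomial interpretation over the naturals is undecidable. That result concerns dimension $1$. Here all dimensions have to be excluded at once, for systems which do have a small matrix proof over a larger domain.

In Section~\ref{SecProofs} we define the \emph{matrix proofs} under consideration. In Section~\ref{SecNumbers} we associate an SRS to every Perron number $\lambda>1$; Example~\ref{ExMain} is the case $\lambda=2$. In Section~\ref{SecTilings} we put one of its rules under the control of a set of Wang tiles. The resulting system always has small proofs over $\Z[\lambda,\lambda^{-1}]$. If the tiles do not tile the plane, then shift matrices like those in \cite{Luc10} yield a proof over the naturals. In Section~\ref{SecBelow} we show that, if they do tile the plane, every matrix proof contains a submatrix whose spectral radius is a negative integer power of $\lambda$. The same argument shows that Example~\ref{ExMain} has no matrix proof over the naturals. Section~\ref{SecDomains} derives our main results, Theorems~\ref{ThMain} and~\ref{ThDimension}. Section~\ref{SecConclusions} concludes.

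\section{Matrix interpretations and matrix proofs}\label{SecProofs}

An SRS is a finite set of rules $u\to v$ between strings, with $u\neq\varepsilon$. Its \emph{size} is the total length of its rules. Inequalities between matrices are entrywise. All rings contain $1$.

\begin{definition}[Matrix interpretation]
Let $D$ be a subring of $\R$. An \emph{interpretation over $D$ of dimension $d$} assigns to each letter $s$ a map $[s](\vec x)=M_s\vec x+\vec m_s$, where the $d\times d$ matrix $M_s$ and the vector $\vec m_s$ have nonnegative entries from $D$. It is \emph{monotone} if $(M_s)_{11}\geq1$ for all $s$. We write
\[
\mat{s}=\begin{pmatrix}M_s&\vec m_s\\0&1\end{pmatrix},\qquad
\mat{s_1\cdots s_n}=\mat{s_1}\cdots\mat{s_n},\qquad
\val(w)=\mat{w}_{1,d+1}.
\]
A rule $u\to v$ is oriented \emph{weakly} if $\mat u\geq\mat v$, and \emph{strictly} if, in addition, $\val(u)>\val(v)$.
\end{definition}

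Thus, interpretations over $\Z$ are the usual interpretations over the naturals, and those of dimension $1$ are the linear polynomial ones. A rewrite step with a weakly oriented rule does not increase the matrix of a string. Since there are finitely many rules, there is $\delta>0$ such that a step with a strictly oriented rule decreases $\val$ by at least $\delta$, provided that the step takes place at the left end of the string or the interpretation is monotone.

We recall the dependency pair framework \cite{AG00,GTSF06} for strings. A letter is \emph{defined} if some left-hand side begins with it. The set $\mathrm{DP}(\cR)$ consists of the pairs $s^\sharp u\to t^\sharp v$ such that $su\to v'tv$ is in $\cR$ for some $v'$, and $t$ is defined. Here $s^\sharp$ and $t^\sharp$ are new, \emph{marked} letters. A \emph{DP problem} $(\cP,\cR)$ consists of a set of pairs and a set of rules. Its \emph{usable rules} form the least set $\cU\subseteq\cR$ which contains every rule of $\cR$ whose first letter occurs in a right-hand side of $\cP\cup\cU$. Its \emph{dependency graph} has an edge from $u\to v\in\cP$ to $u'\to v'\in\cP$ if $vw\to^*_\cR u'w'$ for some $w,w'$. We fix an arbitrary computable \emph{estimation} of this graph, that is, a way of computing a graph on $\cP$ which contains all these edges.

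\begin{definition}[Matrix proof]\label{DefProof}
A \emph{matrix proof} for an SRS is a finite tree with this SRS at the root. Every node, unless it is the empty SRS or a DP problem without pairs, has as its children the results of one of the following steps.
\begin{enumerate}
\item If a monotone interpretation weakly orients the SRS $\cR$, delete some strictly oriented rules.
\item Replace the SRS $\cR$ by $(\mathrm{DP}(\cR),\cR)$.
\item Replace $(\cP,\cR)$ by the problems $(\cP_i,\cR)$, where the $\cP_i$ are the strongly connected components of the estimated graph which contain a cycle.
\item If an interpretation weakly orients $\cP$ and the usable rules of $(\cP,\cR)$, delete some strictly oriented pairs. If it is monotone, then strictly oriented rules and unusable rules may be deleted too.
\end{enumerate}
The proof is \emph{over $D$} if all its interpretations are over $D$. Its \emph{dimension} is the greatest of their dimensions. A \emph{direct} proof consists of one monotone interpretation which strictly orients all rules.
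\end{definition}

The proofs which we construct are direct, or else delete pairs while weakly orienting all rules. The other possibilities in Definition~\ref{DefProof} serve to make the negative results stronger.

\section{Numbers as rewrite systems}\label{SecNumbers}

A \emph{Perron number} is a real algebraic integer $\lambda\geq 1$ whose other conjugates have modulus less than $\lambda$. Lind \cite{Lin84} proved that every Perron number is the spectral radius of a primitive matrix of natural numbers. Fix a Perron number $\lambda>1$ and such a matrix $A\in\N^{r\times r}$. By the Perron--Frobenius theorem \cite{BP94}, $A$ has a positive left eigenvector $(\ell_1,\ldots,\ell_r)$ for $\lambda$, which we can take with entries in $\Q(\lambda)$. After multiplying it by an integer and renumbering, we have
\[
\ell_j\in\Z[\lambda]\qquad\text{and}\qquad 1\leq\ell_1\leq\ell_j\leq k\ell_1
\]
for all $j$ and some integer $k\geq2$.

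We use letters $\scc_1,\ldots,\scc_r$, called \emph{digits}, and write $\scc$ for $\scc_1$. Let $\theta$ be a morphism on strings of digits such that $\theta(\scc_j)$ contains $A_{ij}$ occurrences of $\scc_i$. If $\scc_j$ stands for the number $\ell_j$, and a string for the sum of its digits, then $\theta$ multiplies by $\lambda$. In particular, the length $F_n$ of $\theta^n(\scc)$ satisfies
\begin{equation}\label{EqLength}
\lambda^n/k\leq F_n\leq\lambda^n .
\end{equation}

\begin{definition}[The SRS of a Perron number]\label{DefS}
The SRS $\cS_0$ consists of the rules
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\sa\scc_j\to\theta(\scc_j)\sa & \sbb\theta(\scc_j)\to\scc_j\sbb & (1\leq j\leq r)\\
\scc^k\to\scc_j & \scc_j\to\scc & (1<j\leq r)\\
\sa\se\to\se & \sbb\se\to\se & \scc\to\varepsilon\\
\sbb\sa\to\sa\sbb & \sh\to\sa\sbb & \sh\scc\to\scc\sh
\end{array}
\]
and $\cS=\cS_0\cup\{\sff\scc\to\sff\sh\}$.
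\end{definition}

\begin{example}
For $\lambda=2$ we take one digit and $\theta(\scc)=\scc\scc$. Then $\cS$ is the SRS in Example~\ref{ExMain}. For $\lambda=\frac{1+\sqrt5}{2}$ we can take $\theta(\scc_1)=\scc_2$, $\theta(\scc_2)=\scc_2\scc_1$, $(\ell_1,\ell_2)=(1,\lambda)$ and $k=2$.
\end{example}

The letter $\sa$ multiplies by $\lambda$, the letter $\sbb$ divides by $\lambda$, and the rule $\sff\scc\to\sff\sh$ spends a digit to obtain one of each. For every string $w$ of digits and every $J\in\N$, the rules of $\cS_0$ give
\begin{equation}\label{EqBasic}
\begin{gathered}
\sa w\se\to^*\theta(w)\se,\qquad \sbb\theta(w)\se\to^*w\se,\\
\sh^J\to^*\sa^J\sbb^J,\qquad \scc^{k|w|}\to^*w\to^*\scc^{|w|}.
\end{gathered}
\end{equation}
For later use, put $\wt(\scc)=2$ and $\wt(\scc_j)=3$ for $j>1$, and extend $\wt$ additively to strings of digits. Let $m=3\max_j|\theta(\scc_j)|$. Then $m\geq3$ and $2\leq\wt(\theta(\scc_j))\leq m$ for all $j$.

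\section{Tilings as rewrite systems}\label{SecTilings}

A \emph{Wang tile} is a unit square with a colour on each side. Tiles are placed without rotation, and adjacent sides must have the same colour. Berger \cite{Ber66} proved that it is undecidable whether a finite nonempty set $T$ of tiles can tile the plane. By compactness, $T$ tiles the plane if and only if it tiles an $N\times N$ square for every $N$. We use the familiar view of a row of tiles as a run of a transducer (see, e.g., \cite{Kar96}).

\begin{definition}[The SRS of a set of tiles]\label{DefST}
Take new letters $\sg,\spp$, and $\sq_\alpha,\st_\alpha$ for each colour $\alpha$ of $T$. The SRS $\cS_T$ consists of $\cS_0$, the rules
\begin{align}
\spp\sff\scc&\to\sq_\alpha\sff\sh\label{RStart}\\
\sg\sq_\alpha&\to\sg\st_\beta\spp\label{RTop}\\
\spp\st_\beta&\to\st_\beta\spp\label{RBack}
\end{align}
for all colours $\alpha,\beta$, and the rule
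\begin{equation}
\st_\beta\sq_\alpha\to\sq_{\alpha'}\st_{\beta'}\label{RTile}
\end{equation}
for each tile whose south, east, west and north colours are $\beta,\alpha,\alpha',\beta'$, respectively.
\end{definition}

The step from $\sff\scc$ to $\sff\sh$ now consumes a token $\spp$ and sends a signal $\sq_\alpha$ to the left. The token returns only after the signal has laid a row of tiles, and each row is longer than the one before.

\subsection{Proofs of small dimension}

\begin{proposition}\label{PropDirect}
The systems $\cS$ and $\cS_T$, for every $T$, have direct proofs of dimension $5$ over $\Z[\lambda,\lambda^{-1}]$.
\end{proposition}

\begin{proof}
We read strings from right to left. Each letter changes a state $(x,n)$ into $(x',n')$ and has a cost, as follows, where $z=x+n$:
\[
\begin{array}{c|ccc@{\qquad\quad}c|ccc}
 & x' & n' & \text{cost} & & x' & n' & \text{cost}\\\hline
\scc_j & x+\ell_j & n & \wt(\scc_j) & \sff & x & 0 & 2mxz\\
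\sa & \lambda x & n+1 & mz+1 & \sg & 0 & 0 & xz\\
\sbb & \lambda^{-1}x & n & mz+1 & \spp & x & n & n\\
\sh & x & n+1 & 2mz+3 & \sq_\alpha & x+1 & n & 0\\
\se & 0 & 0 & 0 & \st_\beta & x & n+1 & x
\end{array}
\]
Let $y$ accumulate the costs, so that $y'=y+\text{cost}$. Each of $y',x',n',(x')^2,x'n'$ is a linear combination of $1,y,x,n,x^2,xn$ with nonnegative coefficients in $\Z[\lambda,\lambda^{-1}]$. This defines a monotone interpretation with the five coordinates $(y,x,n,x^2,xn)$. As these monomials and $1$ are linearly independent, comparing matrices amounts to comparing polynomials coefficient by coefficient.

For every rule, the polynomials $x'$ and $n'$ of the left-hand side dominate those of the right-hand side. For the first two kinds of rules of $\cS_0$ this is the eigenvector equation; for the next two it is $k\ell_1\geq\ell_j\geq\ell_1$; the others are immediate from the table and $\ell_1\geq1$. Domination carries over to $(x')^2$ and $x'n'$. The cost of the left-hand side minus that of the right-hand side is
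\[
\begin{array}{l@{\qquad}l}
\sa\scc_j\to\theta(\scc_j)\sa & m\ell_j+\wt(\scc_j)-\wt(\theta(\scc_j))\\
\sbb\theta(\scc_j)\to\scc_j\sbb & m\lambda\ell_j+\wt(\theta(\scc_j))-\wt(\scc_j)\\
\scc^k\to\scc_j & 2k-3\\
\scc\to\varepsilon & 2\\
\sbb\sa\to\sa\sbb & m(\lambda-\lambda^{-1})x+m\\
\sh\to\sa\sbb & m(1-\lambda^{-1})x+1\\
\sh\scc\to\scc\sh & 2m\ell_1\\
\sff\scc\to\sff\sh\text{ and }\eqref{RStart} & 2m(\ell_1-1)(x+z)+2m\ell_1^2-1
\end{array}
\]
and it is $1$ for all other rules. All these polynomials have nonnegative coefficients and a positive constant term.
\end{proof}

We also need the following monotone linear interpretation $W$ over the naturals:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
[\scc_j]=x+\wt(\scc_j) & [\sa]=mx+1 & [\sbb]=mx\\
{}[\sh]=m^2x+2 & [\se]=x+1 & [\sff]=[\sg]=x\\
{}[\spp]=2x & [\st_\beta]=2x+1 & [\sq_\alpha]=4x+4
\end{array}
\]
Substituting, and using $m\geq3$ and $2\leq\wt(\theta(\scc_j))\leq m$, shows that $W$ strictly orients every rule of $\cS_T$ except \eqref{RStart}. The two sides of \eqref{RStart} are interpreted as $2x+4$ and $4m^2x+12$.

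\begin{proposition}\label{PropLinear}
For every $T$, the SRS $\cS_T$ has a dependency pair proof by linear polynomials over $\Z[\lambda,\lambda^{-1}]$.
\end{proposition}

\begin{proof}
We delete the pairs in three steps, each of which weakly orients all rules and all remaining pairs.

First, interpret unmarked letters by $x$, the letters $\sg^\sharp,\spp^\sharp,\st_\beta^\sharp$ by the constants $3,2,1$, and the other marked letters by $0$. This leaves the pairs of $\cS_0$ and those of the forms
\[
\sg^\sharp\sq_\alpha\to\sg^\sharp\st_\beta\spp,\qquad
\st_\beta^\sharp\sq_\alpha\to\st_{\beta'}^\sharp,\qquad
\spp^\sharp\st_\beta\to\spp^\sharp .
\]
Second, interpret unmarked letters by the column $x'$ in the proof of Proposition~\ref{PropDirect}, the letters $\sg^\sharp,\st_\beta^\sharp$ by $x$, and the other marked letters by $0$. This deletes the pairs of the first two forms.

Third, interpret the letters of $\cS_0$, marked or not, as in $W$, and put $[\sff]=[\sg]=0$, $[\spp]=[\spp^\sharp]=[\sq_\alpha]=x$ and $[\st_\beta]=x+1$. This deletes the pairs of the third form. It also deletes those of $\cS_0$, because $W$ strictly orients $\cS_0$ and, under $W$, every string dominates its suffixes.
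\end{proof}

\subsection{Use of shift matrices}

If $T$ does not tile the plane, only boundedly many signals can reach a given letter $\sg$. We store them in the coordinates of a vector. The matrices which move them are shift matrices indexed by words, a variant of the Jordan blocks used in \cite{Luc10}.

\begin{theorem}\label{ThNatural}
If $T$ does not tile the plane, then $\cS_T$ has a direct proof over the naturals.
\end{theorem}

\begin{proof}
Choose $N\geq1$ such that $T$ tiles no $N\times N$ square, and let $\mu=4m^2$. We define matrices $Y_s$ of natural numbers, indexed by the words of colours of length at most $2N$. Entries which are not mentioned are $0$.
\begin{itemize}
\item $Y_s$ is the identity matrix $I$ for the letters of $\cS_0$, and $Y_\spp=\mu I$.
\item $Y_\sff(\sigma,\varepsilon)=1$ for all $\sigma$.
\item $Y_{\sq_\alpha}(\varepsilon,\varepsilon)=1$, and $Y_{\sq_\alpha}(\alpha\sigma,\sigma)=1$ whenever $|\sigma|<2N$.
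\item $Y_{\st_\beta}(\varepsilon,\varepsilon)=1$. For $|\tau|=|\sigma|>0$, the entry $Y_{\st_\beta}(\tau,\sigma)$ is the number of correctly tiled columns with bottom colour $\beta$, west side $\tau$ and east side $\sigma$, both read upwards.
\item $Y_\sg(\varepsilon,\sigma)=\varphi(\sigma)$, where the row vector $\varphi$ is defined by induction on the length:
\[
\varphi(\varepsilon)=1,\qquad
\varphi(\alpha\sigma)=\mu\sum_\beta\sum_{|\tau|=|\sigma|}\varphi(\tau)\,Y_{\st_\beta}(\tau,\sigma).
\]
\end{itemize}
For a string $w$, let $Y_w$ be the product of the matrices of its letters. Note that $Y_w(\varepsilon,\varepsilon)\geq1$.

We claim that, if $\varphi(\sigma)>0$ and $1\leq j<|\sigma|$, then there is a tiled rectangle of width $j$ whose east side is $\sigma$ without its first $j$ colours. Write $\sigma=\alpha\sigma'$. By the definition of $\varphi$, there is a column with east side $\sigma'$ and a west side $\tau$ such that $\varphi(\tau)>0$. This settles $j=1$. For $j>1$, apply the claim to $\tau$ and $j-1$, and attach on the right the column without its lowest $j-1$ tiles. This proves the claim. Taking $j=N$, we see that $\varphi(\sigma)=0$ whenever $|\sigma|=2N$.

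Next we show that $Y_u\geq Y_v$ for every rule $u\to v$, and that $Y_u\geq\mu Y_v$ for \eqref{RStart}.
\begin{itemize}
\item For $\cS_0$ and \eqref{RBack}, the two sides are equal.
\item For \eqref{RStart}, each row of $Y_{\sq_\alpha}$ has sum at most $1$. Hence $Y_{\sq_\alpha}Y_\sff\leq Y_\sff$, whereas the left-hand side gives $\mu Y_\sff$.
\item For \eqref{RTop}, only row $\varepsilon$ is nonzero. If $|\sigma|<2N$, then $(\varphi Y_{\sq_\alpha})(\sigma)\geq\varphi(\alpha\sigma)\geq\mu(\varphi Y_{\st_\beta})(\sigma)$. If $|\sigma|=2N$, then $(\varphi Y_{\st_\beta})(\sigma)=0$.
\item For \eqref{RTile}, both sides have $1$ at $(\varepsilon,\varepsilon)$. Any other nonzero entry of the right-hand side is at a position $(\alpha'\tau,\sigma)$ with $|\tau|=|\sigma|<2N$, and equals $Y_{\st_{\beta'}}(\tau,\sigma)$. There, the left-hand side is at least $Y_{\st_\beta}(\alpha'\tau,\alpha\sigma)$. This is no smaller, since the tile of the rule can be put under every column counted by $Y_{\st_{\beta'}}(\tau,\sigma)$.
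\end{itemize}

We now use the standard product construction for weighted automata. Let $W_w$ be the $2\times2$ matrix $\mat w$ under $W$, and let $Z_w=Y_w\otimes W_w$ be the Kronecker product, so that $Z_{ww'}=Z_wZ_{w'}$. Consider the indices $\iota=(\varepsilon,1)$ and $\omega=(\varepsilon,2)$. We have $Z_s(\iota,\iota)\geq1$ and $Z_s(\omega,\omega)\geq1$ for all letters $s$. Every rule $u\to v$ satisfies
\[
Z_u\geq Z_v\qquad\text{and}\qquad Z_u(\iota,\omega)>Z_v(\iota,\omega).
\]
For the rules other than \eqref{RStart}, this holds because $Y_u\geq Y_v$, $Y_v(\varepsilon,\varepsilon)\geq1$, and $W$ is strict. For \eqref{RStart} we have $2m^2W_u\geq W_v$, hence $Z_u\geq2Z_v$, and $Z_v(\iota,\omega)>0$.

Finally, list $\iota$ as the first coordinate, let $\vec u$ be the unit vector of $\omega$, and put $[s](\vec x)=Z_s(\vec x+\vec u)-\vec u$. This is a monotone interpretation over the naturals. It gives $[w](\vec x)=Z_w\vec x+(Z_w\vec u-\vec u)$ for all strings $w$, so it strictly orients all rules.
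\end{proof}

\section{Necessity of numbers below $1$}\label{SecBelow}

We now show that, if $T$ tiles the plane, the coefficient $\lambda^{-1}$ leaves a trace in every matrix proof for $\cS_T$.

\subsection{Rules which are used forever}

\begin{definition}[Core]\label{DefCore}
A \emph{core} of an SRS $\cR$ consists of a set $\cC$ with $\cS_0\subseteq\cC\subseteq\cR$, a \emph{top letter} which does not occur in $\cS_0$, and strings $\pi_0,\pi_1,\ldots$, such that:
\begin{enumerate}
\item The top letter begins every $\pi_i$, and both sides of certain rules of $\cC$, called \emph{top rules}. It occurs nowhere else in the $\pi_i$ or in $\cC$.
\item For each $i$ there is a derivation $\pi_i\scc\to^+_\cC\pi_{i+1}\sh$, called \emph{round $i$}, in which exactly one step uses a top rule. Every rule in $\cC\setminus\cS_0$ is used in infinitely many rounds.
\item Let $\cC^\sharp$ consist of the top rules with the top letter marked, and $\cC^-$ of the other rules of $\cC$. All rules in $\cC^-$ are usable for $(\cC^\sharp,\cC^-)$.
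\end{enumerate}
\end{definition}

By alternating rounds with the rule $\sh\scc\to\scc\sh$, we obtain
\begin{equation}\label{EqRounds}
\pi_i\scc^n\to^*_\cC\pi_{i+n}\sh^n\qquad\text{for all } i,n\in\N.
\end{equation}

\begin{proposition}\label{PropCore}
The SRS $\cS$ has a core. If $T$ tiles the plane, then $\cS_T$ has a core.
\end{proposition}

\begin{proof}
Once $\sh$ occurs in the right-hand side of a pair or of a usable rule, so do $\sa$, $\sbb$ and all digits, and then all of $\cS_0$ is usable. Hence, for $\cS$, we can take $\cC=\cS$, the top letter $\sff$, and $\pi_i=\sff$.

For $\cS_T$, fix a tiling, let $\beta(x,y)$ be the south colour of the tile at $(x,y)\in\Z^2$, and put
\[
\pi_i=\sg\,\st_{\beta(-i,i)}\cdots\st_{\beta(-2,i)}\st_{\beta(-1,i)}\,\spp\sff .
\]
Round $i$ begins with \eqref{RStart}, where $\alpha$ is the east colour of the tile at $(-1,i)$. It continues with the rules \eqref{RTile} for the tiles at $(-1,i),\ldots,(-i,i)$. Then it applies \eqref{RTop} with $\beta=\beta(-i-1,i+1)$, and moves $\spp$ back to $\sff$ by \eqref{RBack}. The result is $\pi_{i+1}\sh$.

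Let $\cC$ consist of $\cS_0$ and the rules used in infinitely many rounds. After discarding finitely many rounds and renumbering, all rounds use only rules from $\cC$. Conditions 1 and 2 hold with the top letter $\sg$. For condition 3, the right-hand side of a top rule contains $\spp$. Thus the rules \eqref{RStart} and \eqref{RBack} in $\cC$ are usable. As $\cC$ contains a rule \eqref{RStart}, all of $\cS_0$ is usable. If $\cC$ contains a rule \eqref{RTile} beginning with $\st_\beta$, then $\st_\beta$ occurs in infinitely many $\pi_{i+1}$, and $\spp$ crosses it in each corresponding round $i$. Hence $\spp\st_\beta\to\st_\beta\spp$ is in $\cC$, which makes that rule \eqref{RTile} usable.
\end{proof}

\subsection{Recovering a spectral radius}

We use the following standard consequence of Perron--Frobenius theory \cite{BP94}. The \emph{blocks} of a nonnegative square matrix are its principal submatrices on the strongly connected components of its graph.

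\begin{proposition}\label{PropGrowth}
For every nonnegative square matrix $B$ there is an integer $P\geq1$ with the following property. As $s$ runs through the multiples of $P$, each entry of $B^s$ is either eventually zero or equal to $\varrho^s2^{o(s)}$, where $\varrho>0$ is the spectral radius of a block of $B$.
\end{proposition}

\begin{proof}
Let $P$ be a common multiple of the periods of the nonzero blocks. Each nonzero block of $B^P$ is primitive, and its spectral radius is the $P$-th power of that of a block of $B$. A given entry of the powers of $B^P$ depends only on the principal submatrix formed by the blocks which lie on paths between its two indices. If none of these blocks is nonzero, the entry is eventually zero. Otherwise, let $\varrho^P$ be the greatest of their spectral radii. This is the spectral radius of the submatrix, which gives the upper bound. The lower bound comes from the paths which, apart from a fixed beginning and end, stay in a primitive block of spectral radius $\varrho^P$.
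\end{proof}

\begin{definition}[$\lambda$-free interpretation]
An interpretation over $\R$ of dimension $d$ is \emph{$\lambda$-free} if no principal submatrix of $M_\sbb$ has spectral radius $\lambda^{-\kappa}$ for an integer $\kappa$ with $1\leq\kappa\leq d$.
\end{definition}

\begin{proposition}\label{PropSpectral}
Let $\cC$ be a core, and let a $\lambda$-free interpretation weakly orient $\cC$. Then it strictly orients no top rule. If it is monotone, it strictly orients no rule of $\cC$.
\end{proposition}

\begin{proof}
Suppose otherwise. Then there are a rule in $\cC$, which we call the \emph{strict rule}, and $\delta>0$ such that each use of this rule in the derivations from strings $\pi_iw$ below decreases $\val$ by at least $\delta$. Let $d$ be the dimension, and put
\[
V_i(N)=\val(\pi_i\scc^N\se).
\]

\emph{Step 1: each $V_i$ is a polynomial.}
The rule $\scc\to\varepsilon$ gives $\mat\scc=I+E$ with $E\geq0$. Let $\vec v$ be the last column of $\mat\se$. By \eqref{EqBasic} we have $\sa^n\scc\se\to^*\scc^{F_n}\se$, and so
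\[
\binom{F_n}{j}E^j\vec v\;\leq\;\mat\scc^{F_n}\vec v\;\leq\;\mat\sa^n\mat\scc\vec v
\]
for all $j$ and $n$. The right-hand side is $O(C^n)$ for some $C$. By \eqref{EqLength}, $E^j\vec v=0$ as soon as $\lambda^j>C$. Since $E$ has size $d+1$, it follows that $E^{d+1}\vec v=0$. Therefore
\begin{equation}\label{EqPoly}
V_i(N)=\sum_{j=0}^d\eta_{ij}\binom Nj\qquad\text{with all }\eta_{ij}\geq0 .
\end{equation}
We also have
\[
\pi_i\scc^{N+1}\se\to^*\pi_{i+1}\sh\scc^N\se\to^*\pi_{i+1}\scc^N\sa\sbb\se\to^*\pi_{i+1}\scc^N\se ,
\]
so $V_{i+1}(N)\leq V_i(N+1)$. Hence
\begin{equation}\label{EqCoeff}
\eta_{ij}\leq V_i(j)\leq V_0(i+j)=O(i^d).
\end{equation}

\emph{Step 2: some coefficient of positive degree does not decay exponentially.}
The string $w=\theta^2(\scc_1\cdots\scc_r)$ contains every digit, since $A$ is primitive. Let $N=2+k|w|$. By \eqref{EqBasic} and \eqref{EqRounds},
\begin{align*}
\pi_i\scc^N\se&\to^*\pi_{i+2}\sh\sh w\se\to^*\pi_{i+2}\sa\sa\sbb\sbb w\se\\
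&\to^*\pi_{i+2}\sa\sa\scc_1\cdots\scc_r\se\to^*\pi_{i+2}w\se\to^*\pi_{i+2}\se .
\end{align*}
This derivation uses every rule of $\cS_0$ and every rule used in rounds $i$ and $i+1$. It thus uses the strict rule for infinitely many even $i$. So $V_i(N)-V_{i+2}(0)$ is always nonnegative, and is at least $\delta$ for infinitely many even $i$. Summing over even $i$ and telescoping, we see that $\sum_{i\text{ even}}(V_i(N)-V_i(0))$ diverges. By \eqref{EqPoly}, $\sum_i\eta_{ij}$ diverges for some $j\geq1$. For this $j$, \eqref{EqCoeff} gives $\limsup_i\eta_{ij}^{1/i}=1$.

Let $\kappa$ be the greatest $j$ with $\limsup_i\eta_{ij}^{1/i}=1$; thus $1\leq\kappa\leq d$. There are an infinite set $X\subseteq\N$ and a number $0<\gamma<1$ such that
\begin{equation}\label{EqKappa}
\eta_{i\kappa}=2^{o(i)}\ \text{ for } i\in X,\qquad
\eta_{ij}=O(\gamma^i)\ \text{ for } i\in\N \text{ and } j>\kappa .
\end{equation}

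\emph{Step 3: each $\sbb$ divides the value by about $\lambda^\kappa$.}
Fix an integer $H\geq4$ with $\gamma^{1/2}\lambda^{2d/H}\leq1$. For $i\in X$ put $J=\lfloor i/H\rfloor$. For $0\leq s\leq J$ put
\[
w_s=\sa^J\sbb^s\sa^J\scc\se\qquad\text{and}\qquad n=2J-s .
\]
By \eqref{EqBasic}, $w_s\to^*\theta^n(\scc)\se\to^*\scc^{F_n}\se$. In the other direction,
\begin{align*}
\sh^{2J}\scc^{kF_n}\se
&\to^*\sh^J\sa^J\sbb^J\theta^n(\scc)\se
\to^*\sh^J\sa^J\theta^{J-s}(\scc)\se\\
&\to^*\sa^J\sbb^J\sa^J\theta^{J-s}(\scc)\se
\to^*\sa^J\sbb^s\sa^J\sbb^{J-s}\theta^{J-s}(\scc)\se
\to^*w_s .
\end{align*}
Together with \eqref{EqRounds}, these derivations give
\[
V_i(F_n)\leq\val(\pi_iw_s)\leq V_{i-2J}(2J+kF_n).
\]
We estimate both bounds as $i\to\infty$ in $X$, uniformly in $s$. Note that $J\leq n\leq2J$ and $i-2J\geq i/2$. By \eqref{EqLength} and \eqref{EqKappa}, the lower bound is at least $\eta_{i\kappa}\binom{F_n}{\kappa}=\lambda^{\kappa n}2^{o(i)}$. In the upper bound, the argument is $O(\lambda^n)$. By \eqref{EqCoeff}, the terms of \eqref{EqPoly} with $j\leq\kappa$ contribute $O(i^d\lambda^{\kappa n})$. Those with $j>\kappa$ contribute $O(\gamma^{i/2}\lambda^{2Jd})$, which is $O(1)$ by the choice of $H$. Hence
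\begin{equation}\label{EqRate}
\val(\pi_iw_s)=\lambda^{\kappa(2J-s)}\,2^{o(J)}\qquad\text{uniformly for }0\leq s\leq J .
\end{equation}

\emph{Step 4: this rate is a spectral radius.}
Let $B=\mat\sbb$. Expanding the matrix product gives
\[
\val(\pi_iw_s)=\sum_{\xi,\zeta}\Omega_{\xi\zeta}\,(B^s)_{\xi\zeta},
\]
where the numbers $\Omega_{\xi\zeta}\geq0$ depend on $i$ but not on $s$. Take $P$ from Proposition~\ref{PropGrowth}, and let $s_0=P\lfloor J/(3P)\rfloor$. After shrinking $X$ to an infinite subset, we can assume that the same pair $(\xi,\zeta)$ gives a greatest summand at $s=2s_0$ for all $i\in X$. By \eqref{EqRate}, the corresponding entry of $B^s$ is not eventually zero along the multiples of $P$. So it equals $\varrho^s2^{o(s)}$, where $\varrho$ is the spectral radius of a block of $B$. Now \eqref{EqRate} yields
\begin{align*}
\Omega_{\xi\zeta}\,\varrho^{s}&=\lambda^{\kappa(2J-s)}2^{o(J)}&&\text{for } s=2s_0,\\
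\Omega_{\xi\zeta}\,\varrho^{s}&\leq\lambda^{\kappa(2J-s)}2^{o(J)}&&\text{for } s=s_0\text{ and }s=3s_0 .
\end{align*}
Dividing, we get $(\varrho\lambda^\kappa)^{\pm s_0}\leq2^{o(J)}$. As $s_0/J\to1/3$, this forces $\varrho=\lambda^{-\kappa}$. The blocks of $B$ are those of $M_\sbb$ and the matrix $(1)$. Since $\varrho\neq1$, the interpretation is not $\lambda$-free, a contradiction.
\end{proof}

\begin{theorem}\label{ThBlock}
If an SRS has a core, then every matrix proof for it uses an interpretation which is not $\lambda$-free.
\end{theorem}

\begin{proof}
Suppose that all interpretations in a matrix proof are $\lambda$-free. Call a node \emph{intact} if it is an SRS containing $\cC$, or a problem $(\cP,\cR)$ with $\cC^\sharp\subseteq\cP$ and $\cC^-\subseteq\cR$. The root is intact. Since there is a top rule, some step of Definition~\ref{DefProof} is applied to each intact node. We show that it produces an intact child, which contradicts the finiteness of the tree.

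For step 1 this is Proposition~\ref{PropSpectral}. For step 2, the top letter is defined, so $\cC^\sharp\subseteq\mathrm{DP}(\cR)$.

For step 3, the derivation \eqref{EqRounds} with $n=2$ shows that the dependency graph has an edge from the marked top rule of round $i$ to that of round $i+1$. Each top rule is used in infinitely many rounds, so $\cC^\sharp$ lies on one closed walk. It is therefore contained in one of the components.

For step 4, the rules in $\cC^-$ are usable by condition 3 of Definition~\ref{DefCore}. Hence the interpretation weakly orients $\cC^\sharp\cup\cC^-$. If we give the top letter the interpretation of its marked copy, we obtain a $\lambda$-free interpretation which weakly orients $\cC$. By Proposition~\ref{PropSpectral}, no element of $\cC^\sharp\cup\cC^-$ can be deleted.
\end{proof}

\begin{corollary}
The SRS in Example~\ref{ExMain} has a direct proof of dimension $5$ over $\Z[\frac12]$, and no matrix proof over the naturals.
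\end{corollary}

\begin{proof}
The eigenvalues of an integer matrix are algebraic integers, so every interpretation over the naturals is $2$-free. Apply Propositions~\ref{PropDirect} and~\ref{PropCore} and Theorem~\ref{ThBlock}.
\end{proof}

\section{Changing the domain of the entries}\label{SecDomains}

A subring of $\R$ is \emph{integrally closed} if it contains every element of its field of fractions which is a root of a monic polynomial over the ring. Examples are all subrings of $\Q$, all subfields of $\R$, and the rings of integers of real number fields.

\begin{proposition}\label{PropChoice}
Let $K$ and $L$ be integrally closed subrings of $\R$, and let $K$ contain an algebraic number which is not in $L$. Then there is a Perron number $\lambda>1$ such that $\Z[\lambda,\lambda^{-1}]\subseteq K$ and every interpretation over $L$ is $\lambda$-free.
\end{proposition}

\begin{proof}
Let $x\in K\setminus L$ be algebraic, $F=\Q(x)$, and $\cO$ the ring of integers of $F$. Then $\cO\subseteq K$. If $F\neq\Q$, there is a unit $u>1$ of $\cO$ whose images under all other embeddings of $F$ have modulus less than $1$. This is a classical consequence of Dirichlet's unit theorem \cite{BDG92}, and such a unit generates $F$. If $F=\Q$, let $u=1$. Let $L'$ be the field of fractions of $L$. Recall that the spectral radius of a nonnegative matrix is one of its eigenvalues.

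Suppose that $F\not\subseteq L'$, and take $\lambda=u$. Since $\lambda\notin L'$, it has a conjugate $\lambda'\neq\lambda$ over $L'$, and $|\lambda'|<1$. A matrix over $L$ with the eigenvalue $\lambda^{-\kappa}$, where $\kappa\geq1$, also has the eigenvalue $(\lambda')^{-\kappa}$, which has greater modulus. So $\lambda^{-\kappa}$ is not its spectral radius.

Suppose now that $F\subseteq L'$. Then $\cO\subseteq L$. The class group of $F$ is finite, so $(\cO+x\cO)^h=y^{-1}\cO$ for some $h\geq1$ and some positive $y\in F$. This fractional ideal contains $1$ and $x$, and is contained in $K$. Hence $y\in\cO$, $y^{-1}\notin L$ and $y^{-1}\in K$. For large $n$, the number $\lambda=yu^n$ is a Perron number greater than $1$. (If $F=\Q$, then $y$ is an integer greater than $1$.) We have $\lambda\in K$ and $\lambda^{-1}\in K\setminus L$. If $\lambda^{-\kappa}$, with $\kappa\geq1$, were an eigenvalue of a matrix over $L$, then $\lambda^{-1}\in L'$ would be integral over $L$, and so would belong to $L$.
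\end{proof}

\begin{example}
For $K=\Q$ and $L=\Z$ we can take $\lambda=2$. For $K=\R$ and $L=\Q$ we can take $\lambda=\frac{1+\sqrt5}{2}$.
\end{example}

\begin{theorem}[Undecidability of a change of domain]\label{ThMain}
Let $K$ and $L$ be integrally closed subrings of $\R$, and let $K$ contain an algebraic number which is not in $L$. From a set $T$ of Wang tiles one can compute an SRS $\cS_T$, a direct proof for it of dimension $5$ over $K$, and a dependency pair proof for it by linear polynomials over $K$, such that:
\begin{enumerate}
\item if $T$ does not tile the plane, then $\cS_T$ has a direct proof over the naturals, and hence over $L$;
\item if $T$ tiles the plane, then $\cS_T$ has no matrix proof over $L$.
\end{enumerate}
Consequently, given an SRS together with such proofs over $K$, it is undecidable whether it has a direct proof over $L$, and it is undecidable whether it has a matrix proof over $L$.
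\end{theorem}

\begin{proof}
Fix $\lambda$ as in Proposition~\ref{PropChoice}. The proofs over $K$ are given explicitly by Propositions~\ref{PropDirect} and~\ref{PropLinear}. Item 1 is Theorem~\ref{ThNatural}. Item 2 follows from Proposition~\ref{PropCore} and Theorem~\ref{ThBlock}. The last statement follows from Berger's theorem.
\end{proof}

Undecidability does not by itself exclude a computable bound on the dimension, because even in a fixed dimension the constraints over $L$ are Diophantine. We get around this by using $\lambda$-freeness, which is a first-order property over the reals.

\begin{theorem}[No computable bound on the dimension]\label{ThDimension}
Let $K$ and $L$ be as in Theorem~\ref{ThMain}. For every computable function $G:\N\to\N$ there is an SRS, of some size $n$, such that:
\begin{enumerate}
\item it has a direct proof of dimension $5$ over $K$, and a dependency pair proof by linear polynomials over $K$;
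\item it has a direct proof over the naturals;
\item all its matrix proofs over $L$ have dimension greater than $G(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda$ as before. We first show that, given $T$ and $d$, we can decide whether $\cS_T$ has a matrix proof over $\R$ of dimension at most $d$ with only $\lambda$-free interpretations. Only finitely many nodes can occur, since their components are subsets of $\cS_T$ and $\mathrm{DP}(\cS_T)$. Steps 2 and 3 of Definition~\ref{DefProof} are computable. The spectral radius of a nonnegative matrix is its greatest real eigenvalue, and $\lambda$ is algebraic. Hence the existence of a $\lambda$-free interpretation of dimension at most $d$ which justifies a given instance of step 1 or 4 is expressed by a first-order sentence over the ordered field $\R$. Such sentences are decidable \cite{Tar51}. So we can list all possible steps and compute the set of nodes which have a finite proof tree.

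Suppose that no SRS satisfies items 1--3 for $G$. Given $T$, run this procedure with $d=G(n)$, where $n$ is the size of $\cS_T$. If $T$ does not tile the plane, then $\cS_T$ satisfies items 1 and 2, so it has a matrix proof over $L$ of dimension at most $d$. Its interpretations are $\lambda$-free, and the answer is positive. If $T$ tiles the plane, the answer is negative by Proposition~\ref{PropCore} and Theorem~\ref{ThBlock}. This contradicts Berger's theorem.
\end{proof}

Taking in Theorem~\ref{ThMain} a set of tiles which tiles the plane, we also obtain a complete comparison of the domains concerned.

\begin{corollary}
Let $K$ and $L$ be integrally closed rings of real algebraic numbers. Every SRS with a matrix proof over $K$ has a matrix proof over $L$ if and only if $K\subseteq L$.
\end{corollary}

For instance, matrix proofs over $\Z[\frac12]$ and over $\Z[\frac13]$ are incomparable in power, and so are those over $\Q(\sqrt2)$ and over $\Q(\sqrt3)$.

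\section{Conclusions}\label{SecConclusions}

We have studied whether the numbers in a matrix proof of termination can be traded for dimension. Rational numbers cannot always be avoided, even for ordinary termination of strings and with all the steps of Definition~\ref{DefProof} available: the nine rules in Example~\ref{ExMain} need them. No algorithm recognizes the systems for which they can be avoided (Theorem~\ref{ThMain}). When they can, replacing linear polynomials whose only fractional coefficient is $\frac12$ may require matrices whose dimension exceeds any computable bound (Theorem~\ref{ThDimension}). The same holds for the passage from $K$ to $L$ whenever these are integrally closed rings of real algebraic numbers with $K\not\subseteq L$.

Translations like those in \cite{Luc10} can therefore be guaranteed by decidable sufficient conditions, but no decidable condition is also necessary. For a tool, the domain of the entries, including the choice of prime denominators, is a search parameter which the dimension cannot replace.

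Our negative results concern the entrywise ordering of matrices and the steps in Definition~\ref{DefProof}. They do not cover proofs which first transform the system, for instance by semantic labelling or narrowing. Also, the alphabet and the number of rules of $\cS_T$ grow with $T$. Whether the results persist under such transformations, or for a bounded number of rules, is left for future work.

\end{document}
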